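\documentclass[11pt,a4paper,oneside,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Ex}[Thm]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Let}{\coloneqq}
\newcommand{\tr}{^{\top}}
\newcommand{\opt}{_\star}
\newcommand{\Trc}{\operatorname{tr}}
\newcommand{\Ks}{\mathcal{K}_{\mathrm{s}}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Pw}{\mathsf{P}}
\newcommand{\Sp}{\Sigma_{\Pw}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\vS}{v^{\mathrm{S}}}
\newcommand{\vD}{v^{\mathrm{D}}}

\title[Benign geometry of $\Ht$ synthesis from one direction]{Benign Geometry of Standard and Distributionally Robust $\Ht$ Synthesis from a Single Direction}
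\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of a recent theorem of Sharifi Kolarijani et al.: in discrete-time state-feedback $\Ht$ synthesis, standard or distributionally robust, a stabilizing gain is stationary if and only if it is globally optimal.
No regularity of the system matrices is assumed.
The proof compares two closed loops by superposition.
This produces one direction in the space of gains along which, for every disturbance covariance, the derivative of the cost is minus a sum of squares.
Testing stationarity in that direction alone gives the theorem, together with its Pythagorean performance bounds and the distributional robustness of every standard optimizer.
The argument uses no Lyapunov or Riccati equation, no costate, and no formula for the gradient or the Clarke subdifferential.
It also does not convexify the set of covariances, and so yields a saddle point whenever this set is closed and an optimal gain exists.
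\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Searching directly over feedback gains is a natural way to design a controller, but the resulting problems are nonconvex.
A local search can be trusted only if the stationary points of the cost are known to be globally optimal.

For the linear quadratic regulator (LQR), this property follows from gradient dominance~\cite{Fazel,Bu}, from a comparison with policy iteration~\cite{BR}, or from a convex lifting of the problem~\cite{ZPT}.
These arguments assume some nondegeneracy, typically a positive-definite control penalty and a state covariance of full rank.
The general $\Ht$ synthesis problem has neither property.
Its optimal controllers are the subject of the classical singular theory~\cite{CSSS,TS}, which is concerned with their existence and construction.

Recently, Sharifi Kolarijani, Mohajerin Esfahani, Keviczky, and Sharifi Kolarijani~\cite{SMKS} proved that stationarity and global optimality are equivalent for arbitrary system matrices.
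Their result covers the standard $\Ht$ cost~\cite[Thm.~2.3]{SMKS} and, more generally, the nonsmooth distributionally robust (DR) cost, in which an adversary selects the law of an i.i.d.\ zero-mean disturbance~\cite[Thm.~3.6]{SMKS}.
They deduce that every standard optimizer is also DR optimal~\cite[Thm.~3.7]{SMKS}.
To our knowledge, theirs is the only proof at this level of generality.
It has three stages.
The gradient is first computed from a pair of adjoint Lyapunov equations.
A costate sequence then yields a Pythagorean identity at stationary gains.
Finally, the set of covariances is convexified and the Clarke subdifferential of the DR cost is determined from the theorem on pointwise maxima, which reduces the DR problem to a standard one.

In this paper, we derive the same results from one identity, obtained by exchanging the order of two sums.
The statements are those of~\cite{SMKS}, apart from the last item below.
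Our \textbf{main contributions} are:
\begin{itemize}
\item \textbf{One identity for the local and the global step:}
Superposition gives the cost difference of any two stabilizing gains (Lemma~\ref{lem:superposition}).
This replaces both the gradient computation and the costate construction, and the standard case follows at once (Theorem~\ref{thm:standard}).

\item \textbf{One direction for all covariances:}
The identity singles out a direction that does not depend on the covariance.
Applying the definition of Clarke stationarity to it settles the DR case without subdifferential calculus (Theorem~\ref{thm:DR}).

\item \textbf{Saddle points without convexity:}
As a by-product, the covariance that certifies optimality lies in the closure of the admissible covariances, rather than only in their closed convex hull (Theorem~\ref{thm:DR} and Corollary~\ref{cor:saddle}).
\end{itemize}

Section~\ref{sec:standard} proves the identity and treats the standard problem.
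Section~\ref{sec:DR} treats the DR problem, and Section~\ref{sec:final} comments on the scope of the argument.
The proofs use only linear algebra, elementary analysis, and Parseval's theorem.

\medskip
\noindent\textbf{Notations.}
For matrices, $\langle M,N\rangle \Let \Trc(M\tr N)$, $\|\cdot\|_F$ is the associated norm, $\rho(\cdot)$ is the spectral radius, and $\preceq$ is the Loewner order.
Let $U=(U[t])_{t\ge0}$ and $V=(V[t])_{t\ge0}$ be square-summable sequences of real matrices of the same size, with $p$ columns.
Constant matrices multiply such sequences term by term, and $\|U\|_{\Ht}^2 \Let \sum_{t\ge0}\|U[t]\|_F^2$.
For a $p\times p$ matrix $\Sigma\succeq0$, we set
\[
\langle U,V\rangle_\Sigma \Let \sum_{t\ge0}\Trc\big(U[t]\tr V[t]\,\Sigma\big),
\qquad
\|U\|_\Sigma^2 \Let \langle U,U\rangle_\Sigma = \|U\Sigma^{1/2}\|_{\Ht}^2 .
\]
This bilinear form is symmetric.
If $\|V\|_\Sigma=0$, then $V\Sigma^{1/2}=0$, and hence $\langle U,V\rangle_\Sigma=0$ for every $U$.

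\section{Standard $\Ht$ synthesis}
\label{sec:standard}

In this section, we compare the impulse responses of two closed loops and deduce that stationary gains are optimal for the standard cost.

\subsection{Standard $\Ht$ cost and superposition}

Let $A,B,C,D,E$ be arbitrary real matrices defining the system
\[
x_{t+1}=Ax_t+Bu_t+Ew_t, \qquad z_t=Cx_t+Du_t,
\]
with state $x_t\in\R^n$, control $u_t\in\R^m$, disturbance $w_t\in\R^p$, and performance output $z_t\in\R^q$.
For the feedback $u_t=Kx_t$, write $A_K\Let A+BK$ and $C_K\Let C+DK$.
The stabilizing gains form the open set $\Ks\Let\{K\in\R^{m\times n}:\rho(A_K)<1\}$.
For $K\in\Ks$, the responses of the state and the output to a disturbance impulse are the geometrically decaying sequences
\[
F_K[t]\Let A_K^tE, \qquad G_K[t]\Let C_KA_K^tE .
\]
We also set
\[
M_K\Let\sum_{t\ge0}G_K[t]\tr G_K[t], \qquad\text{so that}\qquad \|G_K\|_\Sigma^2=\langle\Sigma,M_K\rangle .
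\]
The standard $\Ht$ problem is
\begin{equation}\label{eq:standard}
\inf_{K\in\Ks}\Big\{\vS(K)\Let\|G_K\|_{\Ht}^2=\langle I,M_K\rangle\Big\}.
\end{equation}

The sequences $F_K$ and $G_K$ have the transfer functions $(\zeta I-A_K)^{-1}E$ and $C_K(\zeta I-A_K)^{-1}E$.
By Parseval's theorem, the $\Ht$ norm of a sequence is the root mean square of its transfer function on the unit circle.
The resolvent is smooth in $(K,\zeta)$ for $K\in\Ks$ and $|\zeta|=1$, and the circle is compact.
Hence $F_K$ and $G_K$ are continuously differentiable in $K\in\Ks$ with respect to the $\Ht$ norm.
It follows that $M_K$ and $\vS$ are continuously differentiable as well.

The next lemma contains the only computation with the feedback loop that we need.
Notice that the matrix $S_L$ depends on neither $K$ nor $\Sigma$.

\begin{Lem}[Superposition]\label{lem:superposition}
For each $L\in\Ks$ there is a matrix $S_L\in\R^{m\times n}$ such that, for all $K\in\Ks$ and $\Sigma\succeq0$,
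\begin{equation}\label{eq:difference}
\langle\Sigma,M_K-M_L\rangle=\|G_K-G_L\|_\Sigma^2+2\,\big\langle (K-L)F_K,\;S_LF_L\big\rangle_\Sigma .
\end{equation}
In particular,
\begin{equation}\label{eq:slope}
\frac{d}{ds}\Big|_{s=0}\langle\Sigma,M_{L-sS_L}\rangle=-2\,\|S_LF_L\|_\Sigma^2 .
\end{equation}
\end{Lem}

\begin{proof}
Closing the loop with $K$ amounts to closing it with $L$ and adding the input $U\Let(K-L)F_K$:
\[
F_K[t+1]=A_LF_K[t]+BU[t],\qquad G_K[t]=C_LF_K[t]+DU[t],\qquad F_K[0]=E .
\]
The impulse response from this added input to the output is $H[0]\Let D$ and $H[i]\Let C_LA_L^{i-1}B$ for $i\ge1$.
Thus
\[
G_K[k]-G_L[k]=\sum_{i+t=k}H[i]\,U[t], \qquad\text{while}\qquad G_L[i+t]=C_LA_L^i\,F_L[t].
\]
All these sequences decay geometrically, so we may exchange the order of summation:
\[
\sum_{k\ge0}\big(G_K[k]-G_L[k]\big)\tr G_L[k]
=\sum_{t\ge0}U[t]\tr\underbrace{\Big(\sum_{i\ge0}H[i]\tr C_LA_L^i\Big)}_{\eqqcolon\,S_L}F_L[t].
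\]
Multiplying by $\Sigma$ and taking the trace gives $\langle G_K-G_L,G_L\rangle_\Sigma=\langle U,S_LF_L\rangle_\Sigma$.
Now~\eqref{eq:difference} is the expansion of $\|G_L+(G_K-G_L)\|_\Sigma^2-\|G_L\|_\Sigma^2$.

For~\eqref{eq:slope}, take $K=L-sS_L$ with $s\to0$.
The first term on the right of~\eqref{eq:difference} is $O(s^2)$.
The second equals $-2s\langle S_LF_K,S_LF_L\rangle_\Sigma$, and $F_K\to F_L$.
\end{proof}

The lemma belongs to the family of performance-difference formulas~\cite{KL,Fazel}, and its proof uses the classical view of $\Ht$ control as least squares in the impulse response~\cite{ZDG}.
The matrix $S_L$ is also known.
Summing its series gives $S_L=D\tr C_L+B\tr X_LA_L$ with $X_L\Let\sum_{i\ge0}(C_LA_L^i)\tr C_LA_L^i$, although we shall not need this expression.
It is the residual of~\cite[Lem.~2.1]{SMKS} and, up to a factor of two, the natural policy gradient of~\cite{Fazel}.
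For regular LQR, the monotonicity expressed by~\eqref{eq:slope} appears in~\cite[Lem.~5.8]{Bu}, where the value matrix is shown to decrease in the Loewner order along the natural gradient flow.

\subsection{Optimality of stationary gains}

The same sequence $S_LF_L$ occurs in~\eqref{eq:difference} and~\eqref{eq:slope}.
If the slope~\eqref{eq:slope} is not negative, then the last term of~\eqref{eq:difference} vanishes for every $K$, and only a square remains.
This gives Theorem~2.3 and Corollary~2.4 of~\cite{SMKS} together.

\begin{Thm}[Stationary gains of $\vS$]\label{thm:standard}
A gain $K\opt\in\Ks$ solves~\eqref{eq:standard} if and only if $\nabla\vS(K\opt)=0$.
In that case,
\begin{equation}\label{eq:pythagoras}
\|G_K\|_\Sigma^2-\|G_{K\opt}\|_\Sigma^2=\|G_K-G_{K\opt}\|_\Sigma^2,
\qquad\forall K\in\Ks,\ \forall\,\Sigma\succeq0,
\end{equation}
and $M_{K\opt}\preceq M_K$ for all $K\in\Ks$.
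\end{Thm}

\begin{proof}
A minimizer on the open set $\Ks$ has zero gradient.
Conversely, if $\nabla\vS(K\opt)=0$, then~\eqref{eq:slope} with $\Sigma=I$ gives $S_{K\opt}F_{K\opt}=0$, and~\eqref{eq:difference} reduces to~\eqref{eq:pythagoras}.
Taking $\Sigma=I$ shows that $K\opt$ is optimal.
Taking $\Sigma=yy\tr$ with $y\in\R^p$ shows that $M_{K\opt}\preceq M_K$.
\end{proof}

The observation that stationarity forces $S_{K\opt}F_{K\opt}=0$, and that this makes $G_{K\opt}$ orthogonal to $G_K-G_{K\opt}$, is due to~\cite{SMKS}.
There, the first implication comes from the gradient formula and the controllability Gramian, and the second from a separate argument with costates.
Here both are read off~\eqref{eq:difference}, because that identity also holds at gains that are not stationary.

\section{Distributionally robust $\Ht$ synthesis}
\label{sec:DR}

In this section, the law of the disturbance is chosen by an adversary.
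The cost may then be nonsmooth, but the same direction can be used, since it does not depend on the adversary's choice.

\subsection{DR $\Ht$ cost}

Let $\PS$ be the set of probability distributions $\Pw$ on $\R^p$ with zero mean and finite covariance $\Sp$.
Suppose that $K\in\Ks$, $x_0=0$, and the $w_t$ are i.i.d.\ with law $\Pw\in\PS$.
Then $z_t=\sum_{i=0}^{t-1}G_K[i]\,w_{t-1-i}$ is a sum of independent zero-mean vectors.
The steady-state output power is therefore
\begin{equation}\label{eq:power}
v(K,\Pw)\Let\lim_{t\to\infty}\mathbb{E}\big[z_t\tr z_t\big]
=\sum_{i\ge0}\Trc\big(G_K[i]\tr G_K[i]\,\Sp\big)=\langle\Sp,M_K\rangle .
\end{equation}
For an ambiguity set $\D$, the DR $\Ht$ problem is
\begin{equation}\label{eq:DR}
\inf_{K\in\Ks}\Big\{\vD(K)\Let\sup_{\Pw\in\D}v(K,\Pw)\Big\}.
\end{equation}
We work under the same hypothesis as~\cite{SMKS}.

\begin{As}[Bounded covariances]\label{as:bounded}
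The set $\D\subseteq\PS$ is nonempty and does not depend on $K$, and $\{\Sp:\Pw\in\D\}$ is bounded.
\end{As}

Let $\V$ be the closure of $\{\Sp:\Pw\in\D\}$.
It is a compact, possibly nonconvex, set of positive semi-definite matrices, and~\eqref{eq:power} gives
\begin{equation}\label{eq:max}
\vD(K)=\max_{\Sigma\in\V}\;\langle\Sigma,M_K\rangle .
\end{equation}
We call the maximizers in~\eqref{eq:max} \emph{active} at $K$.
Since $|\vD(K)-\vD(L)|\le\|M_K-M_L\|_F\max_{\Sigma\in\V}\|\Sigma\|_F$, the function $\vD$ is locally Lipschitz.
Its Clarke subdifferential $\partial_{\mathrm C}\vD(K\opt)$ is, by definition~\cite[Sec.~2.1]{Clarke}, the set of matrices $\Xi$ for which $\langle\Xi,\Delta\rangle$ is at most the upper limit below for every $\Delta$.
Hence \emph{Clarke stationarity}, $0\in\partial_{\mathrm C}\vD(K\opt)$, means that
\begin{equation}\label{eq:clarke}
\limsup_{K\to K\opt,\ s\downarrow0}\ \frac{\vD(K+s\Delta)-\vD(K)}{s}\ \ge\ 0,
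\qquad\forall\Delta\in\R^{m\times n}.
\end{equation}

\subsection{Optimality of Clarke stationary gains}

We now prove the main theorem, using~\eqref{eq:clarke} only for $\Delta=-S_{K\opt}$.

\begin{Thm}[Stationary gains of $\vD$]\label{thm:DR}
Under Assumption~\ref{as:bounded}, a gain $K\opt\in\Ks$ solves~\eqref{eq:DR} if and only if $0\in\partial_{\mathrm C}\vD(K\opt)$.
In that case, some $\Sigma\opt\in\V$ that is active at $K\opt$ satisfies
\begin{equation}\label{eq:DRbound}
\vD(K)-\vD(K\opt)\ \ge\ \langle\Sigma\opt,M_K-M_{K\opt}\rangle
\ =\ \big\|(G_K-G_{K\opt})\Sigma\opt^{1/2}\big\|_{\Ht}^2,
\qquad\forall K\in\Ks .
\end{equation}
\end{Thm}

\begin{proof}
If $K\opt$ is a minimizer, then the quotients in~\eqref{eq:clarke} with $K=K\opt$ are nonnegative, so $K\opt$ is Clarke stationary.

Conversely, assume~\eqref{eq:clarke} and write $S\Let S_{K\opt}$.
There are $K_j\to K\opt$ and $s_j\downarrow0$ such that, with $K_j'\Let K_j-s_jS$,
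\[
\lim_{j\to\infty}\frac{\vD(K_j')-\vD(K_j)}{s_j}\ge0 .
\]
Choose $\Sigma_j\in\V$ active at $K_j'$, so that
\[
\vD(K_j')=\langle\Sigma_j,M_{K_j'}\rangle
\qquad\text{and}\qquad
\vD(K_j)\ge\langle\Sigma_j,M_{K_j}\rangle .
\]
Pass to a subsequence along which $\Sigma_j\to\Sigma\opt\in\V$.
In the limit, the first relation says that $\Sigma\opt$ is active at $K\opt$.
The two relations together give
\[
0\ \le\ \lim_{j\to\infty}\Big\langle\Sigma_j,\frac{M_{K_j'}-M_{K_j}}{s_j}\Big\rangle
\ =\ \Big\langle\Sigma\opt,\frac{d}{ds}\Big|_{s=0}M_{K\opt-sS}\Big\rangle
\ =\ -2\,\|SF_{K\opt}\|_{\Sigma\opt}^2 .
\]
The first equality holds because $M_K$ is continuously differentiable and the segment from $K_j$ to $K_j'$ shrinks to $K\opt$.
The second is~\eqref{eq:slope}.

Hence $\|SF_{K\opt}\|_{\Sigma\opt}=0$, and~\eqref{eq:difference} with $L=K\opt$ and $\Sigma=\Sigma\opt$ becomes the equality in~\eqref{eq:DRbound}.
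The inequality in~\eqref{eq:DRbound} holds by~\eqref{eq:max}, since $\Sigma\opt$ is active at $K\opt$.
In particular, $K\opt$ solves~\eqref{eq:DR}.
\end{proof}

Theorem~\ref{thm:DR} contains~\cite[Thm.~3.6]{SMKS}.
That result asks for $\Sigma\opt$ to maximize $\langle\,\cdot\,,M_{K\opt}\rangle$ over the closed convex hull of the covariances.
Ours does so, because a linear function has the same maximum on that hull as on $\V$.

Taking a limit of maximizers is the familiar opening step in proofs of the theorems of Danskin~\cite{Danskin} and Clarke~\cite[Sec.~2.8]{Clarke} on pointwise maxima.
For a general maximum of smooth functions, this step produces a different maximizer for each direction, and a separation argument is needed to combine them into a convex combination with zero gradient.
That is the role of the convex hull in~\cite[Prop.~3.5]{SMKS}.
Here one direction decides optimality for every covariance, so there is nothing to combine.
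In particular, the convexity hypothesis used after~\cite[Thm.~3.6]{SMKS} to realize $\Sigma\opt$ by a distribution in $\D$ can be dropped.

\begin{Cor}[Saddle point]\label{cor:saddle}
Let Assumption~\ref{as:bounded} hold and let $\{\Sp:\Pw\in\D\}$ be closed.
For every solution $K\opt$ of~\eqref{eq:DR}, there is $\Pw\opt\in\D$ such that
\[
v(K\opt,\Pw)\le v(K\opt,\Pw\opt)\le v(K,\Pw\opt),\qquad\forall K\in\Ks,\ \forall\Pw\in\D .
\]
\end{Cor}

\begin{proof}
Take $\Pw\opt\in\D$ with the covariance $\Sigma\opt$ of Theorem~\ref{thm:DR}.
The first inequality holds because $\Sigma\opt$ is active at $K\opt$, and the second follows from the equality in~\eqref{eq:DRbound}.
\end{proof}

The following variant of~\cite[Ex.~2.5]{SMKS} shows why the proof selects $\Sigma\opt$ through the perturbed gains $K_j'$: an arbitrary active covariance need not work.

\begin{Ex}[Choice of the active covariance]\label{ex:active}
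Let $A=0\in\R^{2\times2}$, $B=[\,0\ \ 1\,]\tr$, $C=E=I$, and $D=0$.
Let $\D$ consist of two distributions with covariances $\Sigma_a=\operatorname{diag}(4,0)$ and $\Sigma_b=\operatorname{diag}(0,3)$.
The gain $K=[\,k_1\ \ k_2\,]$ is stabilizing exactly when $|k_2|<1$, and then
\[
\vD(K)=\max\Big\{4+\frac{4k_1^2}{1-k_2^2},\ \frac{3}{1-k_2^2}\Big\}.
\]
The gain $K\opt=[\,0\ \ \tfrac12\,]$ is optimal, and both covariances are active there.
For $K=0$, however, $\vD(K)-\vD(K\opt)=0$, whereas $\|G_K-G_{K\opt}\|_{\Sigma_b}^2=3\sum_{t\ge1}4^{-t}=1$.
Thus only $\Sigma_a$ satisfies~\eqref{eq:DRbound}.
\end{Ex}

\subsection{Distributional robustness of standard optimizers}

It remains to recover~\cite[Thm.~3.7]{SMKS}.

\begin{Cor}[A common optimizer]\label{cor:common}
If $K\opt$ solves~\eqref{eq:standard}, then it minimizes $v(\cdot,\Pw)$ over $\Ks$ for every $\Pw\in\PS$.
It therefore solves~\eqref{eq:DR} for every $\D$ satisfying Assumption~\ref{as:bounded}.
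\end{Cor}

\begin{proof}
By~\eqref{eq:power} and~\eqref{eq:pythagoras} with $\Sigma=\Sp$, we have $v(K\opt,\Pw)\le v(K,\Pw)$ for all $K\in\Ks$.
Now take the supremum over $\Pw\in\D$.
\end{proof}

\section{Final Remarks}
\label{sec:final}

We have obtained the equivalence of stationarity and optimality in~\cite{SMKS}, with its performance bounds and under the same hypotheses, from the single identity~\eqref{eq:difference}.
We close with two remarks on scope.

\textbf{Results that are bypassed.}
The paper~\cite{SMKS} also establishes Clarke regularity of $\vD$, describes its whole subdifferential, and computes worst-case covariances for several particular ambiguity sets.
These results are of independent interest.
They are not needed for the optimality theorems, and we have not reproved them.

\textbf{Constrained gains.}
Our proof needs the freedom to move in the direction $-S_{K\opt}$.
Under static output feedback or a sparsity constraint, the identity~\eqref{eq:difference} remains true, but this direction is in general infeasible.
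Stationarity over the restricted set then need not make the slope~\eqref{eq:slope} vanish, and the argument gives no global guarantee.

\end{document}
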